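# One Nat per Fault: The Rollout Complexity of Debugging a Stochastic World Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that rarely fails in a world model may fail in the real environment. One would like to find a responsible step from the failed trajectory and a few model rollouts. Coarse-to-fine search does this at logarithmic cost when effects do not cancel, but in a stochastic model luck can cancel the effect of an error. We determine what remains possible.

Suppose the model fails with probability at most $\varepsilon$, and at most $K$ of the $T$ steps are *faults*, meaning that the real dynamics raise the model's risk of failure in expectation. The debugger must list a fault among $m$ steps, where $m\to\infty$ and $m=o(\sqrt T)$. For fixed $K$ and $\varepsilon$, the optimal worst-case probability of a failure with no fault listed converges to
$$\Pr\big(\mathrm{Poisson}(\ln(1/\varepsilon))\le K\big)$$
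for every rollout budget between $\omega(\log T)$ and $o(T)$. The limit is $1$ for budgets $o(\log T)$ and $\varepsilon$ for budgets $\omega(T)$. A clipped coarse-to-fine search attains the Poisson value without assumptions on signs or interactions.

For large $K$, with $0<\varepsilon\le e^{-2K}$ and $m\ge K^2$, a constant miss probability costs $e^{K+O(\sqrt K)}\log T$ rollouts, provided this is $o(T/K)$. We also determine the coefficient of $\sqrt K$.

## 1 Introduction

A world model lets an agent test a policy before deploying it. When the policy then fails in reality, the model has to be debugged. Li, Lee, Dennis and Bareinboim [9] posed this problem under a demanding constraint: the debugger has one real trajectory and can roll out only the model. Their algorithm, Recursive-$\phi$, splits the trajectory into blocks, scores the blocks by counterfactual Shapley values, and discards those with no net effect. Its stated cost is $O(2^K\log T)$ rollouts for $K$ causal steps. Its guarantee assumes that the attributions are sparse, interact weakly, and share a sign.

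Randomness puts these assumptions in doubt. Even a correctly modeled step raises or lowers the risk of failure by chance, and such a move can cancel an error.

Consider a car heading toward an obstacle. At each step the policy has a small chance of noticing it and braking. In the world model the brake always works, and the car crashes with probability $1\%$. In reality the first five braking attempts have no effect. The number of attempts is approximately Poisson with mean $\ln 100$, so the car crashes with probability about $68\%$. Each attempt lowers the model's risk to zero for one step, and the failed brake restores it. All the errors are harmful, yet a block that contains an attempt and its failure looks like a block in which nothing happened.

This leaves open whether a better algorithm could find such errors at logarithmic cost. We show that in the worst case none can, and that the braking example is extremal. Each fault can conceal about one nat of the surprise $\ln(1/\varepsilon)$, and any substantial excess exposes a fault. Our contributions are:

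- **An algorithm.** Ladder is a coarse-to-fine search that uses $O(\log T)$ rollouts for fixed accuracy parameters. Its guarantee allows cancellation, interaction, unobserved confounding in the real world, and any number of harmless or helpful model errors (Thm. 3.4).
- **Matching lower bounds.** They apply to every debugger with black-box access to the outcome, even one that knows all earlier transition probabilities (Thm. 4.1).
- **The rollout complexity.** We obtain the limiting miss probability in three budget regimes, and the optimal exponent in $K$ to second order (Thm. 3.3).

## 2 Background

**World models.** We fix a policy and absorb it into the dynamics. A world model is then a sequence of transition kernels $P_1,\dots,P_T$ with a fixed initial state $s_0$, where $T\ge2$. Step $t$ is the transition from time $t-1$ to time $t$. A state may contain the whole history, including rewards.

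The final state is a bit, and $1$ means failure. Failure may mean that the return falls below a threshold. It may also be a coin whose bias is a loss in $[0,1]$. In that case the difference between the real and modeled failure probabilities is the expected transfer gap.

**Real trajectories.** The real states $S_0=s_0,S_1,\dots,S_T$ form a process adapted to a filtration $(\mathcal G_t)$. The filtration may contain variables that the debugger never sees. The model's *risk* along the real trajectory is
$$V_t=\Pr(\text{a model rollout started from }S_t\text{ at time }t\text{ fails}).$$
Thus $V_0$ is the model's failure probability and $V_T=S_T$.

**Probabilistic tools.** For $x>0$ write
$$\Pi_K(x)=\Pr(\mathrm{Poisson}(x)\le K)=e^{-x}\sum_{j=0}^K\frac{x^j}{j!},$$
and set $\Pi_K(x)=1$ for $x\le0$. This is also the probability that a sum of $K+1$ independent unit exponential variables is at least $x$.

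Ville's inequality [15] states that a nonnegative supermartingale started at $v$ ever reaches $a$ with probability at most $v/a$. Harris's inequality [5] states that, for independent bits, conditioning on a decreasing event cannot raise the probability of an increasing event.

## 3 Fault Attribution for the World Model Transfer Gap

We first define the task and state the main theorem, and then give the algorithms. Proofs are in Apps. C and D.

### 3.1 Faults and Luck

If the real world follows the model at step $t$, then $\mathbb E[V_t\mid\mathcal G_{t-1}]=V_{t-1}$, and any realized change in risk is luck.

**Definition 3.1 (Fault).** Step $t$ is a *fault* if $\mathbb E[V_t\mid\mathcal G_{t-1}]>V_{t-1}$. We write $\mathcal F$ for the random set of faults.

Every fault is a discrepancy between the two dynamics. Discrepancies that leave the expected risk unchanged or lower it are not faults. The fault times may depend on the state and on hidden variables.

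**Example 1.** Suppose the state accumulates fresh noise, so that a resampled rollout never rejoins the real trajectory. Failure occurs exactly when a persistent flag has been set. The model never sets it, and the real world sets it at step $t^*$, which is the only fault.

Under the hybrid rule of [9], a rollout follows the model from its first intervened step onward. It avoids failure exactly when the coalition meets $\{1,\dots,t^*\}$. Each of these steps therefore receives a Shapley share of $1/t^*$. So sparse faults need not give sparse $\phi$-values, and we evaluate a debugger against the faults themselves.

**Definition 3.2 (Miss probability).** A debugger sees a failed real trajectory, runs at most $N$ model rollouts, and lists at most $m$ steps. It may be randomized and adaptive. It may start a rollout anywhere and overwrite states along the way. Define
$$\mathcal R=\inf_{\text{debuggers}}\ \sup_{\text{instances}}\ \Pr(S_T=1\text{ and no listed step is a fault}),$$
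where the instances satisfy $V_0\le\varepsilon$ and $|\mathcal F|\le K$ almost surely.

**Theorem 3.3 (Rollout complexity of debugging).** Let $T\to\infty$, with $m\to\infty$ and $m=o(\sqrt T)$.

(a) For fixed $K\ge1$ and $\varepsilon\in(0,1)$,
$$\mathcal R\longrightarrow\begin{cases}1&\text{if }N=o(\ln T),\\ \Pi_K(\ln(1/\varepsilon))&\text{if }N=\omega(\ln T)\text{ and }N=o(T),\\ \varepsilon&\text{if }N=\omega(T).\end{cases}$$

(b) Fix $z\in\mathbb R$. Suppose $K\to\infty$, $0<\varepsilon\le e^{-2K}$, $m\ge K^2$, and
$$N=\big\lceil e^{K+z\sqrt K}\ln T\big\rceil=o(T/K).$$
Then $\mathcal R\to\Phi(-z)$, where $\Phi$ is the standard normal distribution function.

(c) Fix $c>0$. If $K\ge(1+c)\ln T$ and $N=o(T/\ln T)$, then $\mathcal R\to1$, however small $\varepsilon>0$ is.

Part (a) places the threshold for sublinear debugging at $K\approx\ln(1/\varepsilon)$. With five faults, the middle limit is about $0.68$ for $\varepsilon=10^{-2}$ and about $0.006$ for $\varepsilon=10^{-6}$. Part (b) says that each additional fault multiplies the cost by about $e$, even for very surprising failures. By part (c), a nearly linear budget is unavoidable once $K$ passes $\ln T$.

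### 3.2 Coarse-to-Fine Debugging without Sign Consistency

Choose $L>0$ with $V_0\le e^{-L}$, and define the *level*
$$\ell_t=\max\{0,\ L+\ln V_t\}.$$
On a failed trajectory the level starts at $0$ and ends at $L$, and it may oscillate in between. Ladder divides the interval $[0,L]$ among the steps, in time order.

> **Algorithm 1: Ladder**
>
> **Input:** a failed trajectory, the number $L$, an integer list size $J\ge L$, and a confidence parameter $\beta\in(0,1)$. Put $\eta=L/J$.
>
> 1. Start with the block $(0,T]$, which holds the range $[0,L]$.
> 2. In each round, split every block $(a,b]$ with $b-a\ge2$. If it holds $[y,y']$:
>    - Put $c=\lfloor(a+b)/2\rfloor$. Estimate $\ell_c$ by rollouts from $S_c$, and round to the nearest multiple $\bar\ell_c$ of $\eta$.
>    - Give $(a,c]$ the range $[y,\min(\bar\ell_c,y')]$, and give $(c,b]$ the range $[\max(\bar\ell_c,y),y']$.
>    - Prune a child whose range is empty or a single point.
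> 3. When all blocks are single steps, let $\psi_t$ be the length of the range held by $(t-1,t]$, or $0$ if it was pruned. List the steps with $\psi_t>0$.

**Design choices.**

*Clipping.* The children share their parent's range exactly. Credit therefore cannot disappear through cancellation, and at most $J$ blocks are ever active.

*Time order.* Later blocks hold higher ranges. Luck can then earn credit only by climbing from the level already accounted for.

*Estimation.* A union bound over the rounds would cost an extra factor $\log\log T$. App. D gives a verification schedule that avoids it, and we regard this schedule as part of Ladder.

**Correctness.** The number of faults is not an input to the algorithm.

**Theorem 3.4.** Suppose $V_0\le e^{-L}$. Ladder returns nonnegative credits that sum to $L$ and are supported on at most $J$ steps. Its expected number of rollouts is
$$O\big(J\eta^{-2}e^L\ln(2J/\beta)\cdot\ln T\big),$$
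with an absolute implied constant. For every real world and all integers $K,j\ge0$,
$$\Pr\Big(S_T=1,\ |\mathcal F|\le K,\ \sum_{t\in\mathcal F}\psi_t\le j\eta\Big)\le\binom{j+K}{K}\,\Pi_K\big(L-j\eta-2(K+1)\eta\big)+\beta.$$

The case $j=0$ bounds the miss probability. Larger $j$ shows that most of the credit goes to faults when $L$ is large compared with $K$.

**Corollary 3.5.** Suppose also that $\eta=1$ and $|\mathcal F|\le K$ almost surely, with $K\ge1$. The probability that the trajectory fails and
$$\sum_{t\notin\mathcal F}\psi_t>2K\ln(1+L/K)+6K+2+2\ln(1/\beta)$$
is at most $2\beta$.

### 3.3 Debugging with a Linear Budget

A debugger that tests every step separately is not affected by cancellation.

**Proposition 3.6.** Let $K\ge1$ and $\beta\in(0,1/2]$. With $N=T\cdot\mathrm{poly}(K/\beta)$ rollouts and a list of size $m=O(K^3/\beta^3)$, one has $\mathcal R\le\varepsilon+4\beta$.

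## 4 Lower Bounds

For the lower bounds we strengthen the debugger. It knows $P_1,\dots,P_{T-1}$ exactly and pays only for calls to $P_T$, which it may make at any state. A rollout makes one such call, so this class contains the debuggers of Def. 3.2.

**Theorem 4.1.** Let $n=\lfloor T/2\rfloor-1\ge2$, $K\ge1$ and $\varepsilon\in(0,1)$. Even for the strengthened debuggers,

(a) $\displaystyle \mathcal R\ge\Pi_K(\ln(1/\varepsilon))-\frac{(N+m)\ln(1/\varepsilon)}{n}$;

(b) for every $L>0$, $\displaystyle\ \mathcal R\ge\Pi_{K-1}(L)-\frac{(N+m)L}{n}-\frac m{\sqrt n}-\frac{2Ne^{-L}}{\log_2n}$.

Part (a) formalizes the braking example, with the states encoded so that their meaning can be learned only from outcomes.

Part (b) spends one fault on raising the risk from nearly zero to about $e^{-L}$ at an unknown time. Bisection can locate that fault, but each bit of its position costs about $e^L$ rollouts. The other $K-1$ faults are failed brakes. In both constructions all model errors have the same sign.

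## 5 Conclusions

In the worst case, a stochastic world model can be debugged from one failure at sublinear cost only when the failure carries more than about one nat of surprise per fault. A clipped coarse-to-fine search achieves the optimal limiting miss probability and, for large $K$, the optimal exponential cost. Sign consistency of the errors is not needed for the upper bound and does not avoid the lower bound.

## A Limitations and Future Work

**Limitations.** Ladder returns a list containing a fault and controls the credit given to other steps. It need not find every fault, and Thm. 4.1 rules this out at sublinear cost.

Faults are defined through the model's own risk. An error that the model regards as harmless is not counted, even if it prepares the ground for a later fault.

The lower bounds use a very large state space and a black-box outcome. They do not apply to a small known model, whose risks can be computed directly. We report no experiments.

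**Future directions.** The polynomial dependence on $K$ in Prop. 3.6 is not optimized. It would also be useful to know which properties of a learned critic suffice to expose the one-step dips used in the lower bound.

## B Extended Related Work

**Counterfactual debugging.** The problem, the restriction to model rollouts, and the coarse-to-fine strategy come from [9], which builds on the counterfactual Shapley values of [8].

**Identifying a faulty mechanism.** Our error criterion is a list version of that of Alon et al. [1]. They show, nonconstructively and without a query bound, that a single deviator among $n$ players can be named with error at most $2\sqrt{(n-1)\varepsilon}$. Janzing et al. [6] decompose the surprise of an outlier into logarithmic ratios of conditional probabilities, which is the scale we use for credit. Orchard et al. [11] give single-sample guarantees for one root cause in a polytree, with bounds that grow with the number of variables.

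**Bisection and prefix values.** Bisection is a standard way to find a wrong step of a deterministic computation [2]. Rollouts from prefixes are used to locate errors of language models and agents [10, 13, 14], in [10] together with binary search. Noisy binary search is well understood for ordered data [4, 7], whereas our risk sequence is not monotone. The verification schedule of App. D follows the hierarchical checking idea of interactive coding [12].

**Biasing a martingale.** Cancelling an unfavorable random draw is a familiar attack on coin-flipping protocols [3]. Our lower bound uses it to hide faults from a search.

## C Theory Details

### C.1 Correctness of Coarse-to-Fine Debugging

Call $0=y_0\le y_1\le\dots\le y_T=L$ a *ladder* if all $y_t$ are multiples of $\eta$ and
$$y_t>y_{t-1}\quad\Longrightarrow\quad \ell_{t-1}\le y_{t-1}+\eta\ \text{ and }\ \ell_t\ge y_t-\eta.\tag{1}$$
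The algorithm chooses its ladder with hindsight, so we bound all ladders at once.

**Lemma C.1.** The probability that $|\mathcal F|\le K$ and some ladder satisfies $\sum_{t\in\mathcal F}(y_t-y_{t-1})\le j\eta$ is at most
$$\binom{j+K}{K}\,\Pi_K\big(L-j\eta-2(K+1)\eta\big).$$

*Proof.* Put $t_0=0$ and let $t_1<t_2<\cdots$ be the faults. Set $t_i=T+1$ if there are fewer than $i$ faults, and set $\mathcal G_{T+1}=\mathcal G_T$. Since $\{t\in\mathcal F\}\in\mathcal G_{t-1}$, both $t_i$ and $t_{i+1}-1$ are stopping times. Call $\{t:t_i\le t<t_{i+1}\}$ the $i$th *stretch*. Within a stretch, $V_t$ is a nonnegative supermartingale.

Fix nonnegative multiples $c_1,\dots,c_K$ of $\eta$ with sum at most $j\eta$. There are $\binom{j+K}{K}$ choices. We bound the probability that $|\mathcal F|\le K$ and some ladder rises by $c_i$ at each fault $t_i$.

*Step 1: one exponential variable per stretch.* Put $h_0=0$. Given $h_i$, let $\theta_i$ be the first time in stretch $i$ at which $\ell_t\le h_i+\eta$. Define
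$$X_i=\Big(\max_{\theta_i\le t<t_{i+1}}\ell_t-h_i-\eta\Big)_+,$$
with $X_i=0$ if there is no such time. For $i<K$, put
$$h_{i+1}=h_i+X_i+2\eta+c_{i+1}.$$

The variables $h_i,X_0,\dots,X_{i-1}$ are $\mathcal G_{t_i}$-measurable, and $\theta_i$ is a stopping time. When it exists, $V_{\theta_i}\le e^{h_i+\eta-L}$. For $x>0$, the event $X_i\ge x$ requires $V_t$ to reach $e^{h_i+\eta+x-L}$ later in the same stretch. Ville's inequality gives
$$\Pr(X_i\ge x\mid\mathcal G_{t_i})\le e^{-x}.$$
Replacing $X_K,X_{K-1},\dots,X_0$ in turn by independent unit exponentials can only increase the tail of their sum. Hence
$$\Pr\Big(\sum_{i=0}^KX_i\ge x\Big)\le\Pi_K(x).\tag{2}$$

*Step 2: these variables bound every such ladder.* We claim that in every nonempty stretch $i\le K$,
$$y_{t_i}\le h_i\qquad\text{and}\qquad y_{t_{i+1}-1}\le h_i+X_i+2\eta.\tag{3}$$
The first inequality holds for $i=0$. The second inequality for $i$ implies the first for $i+1$, because the ladder rises by $c_{i+1}$ at that fault.

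It remains to deduce the second inequality from the first. This is immediate if $y_{t_{i+1}-1}\le h_i$. Otherwise let $t>t_i$ be the first time in the stretch with $y_t>h_i$. By (1),
$$\ell_{t-1}\le y_{t-1}+\eta\le h_i+\eta,$$
so $\theta_i\le t-1$. Let $t'\ge t$ be the last time in the stretch at which the ladder rises. By (1) again,
$$y_{t_{i+1}-1}=y_{t'}\le\ell_{t'}+\eta\le h_i+X_i+2\eta.$$
This proves (3).

If $|\mathcal F|\le K$, applying (3) to the last nonempty stretch gives
$$L\le\sum_{i=0}^KX_i+2(K+1)\eta+j\eta.$$
Now use (2) and sum over the choices of $c_1,\dots,c_K$. ∎

*Proof of Thm. 3.4.* Set $\bar\ell_0=0$ and $\bar\ell_T=L$. These equal $\ell_0$ and $\ell_T$ on a failed trajectory. The splitting rule preserves two properties:

1. The ranges of the active blocks tile $[0,L]$ in time order. Their endpoints are multiples of $\eta$, and their lengths are positive.
2. A block $(a,b]$ holding $[y,y']$ satisfies $\bar\ell_a\le y$ and $y'\le\bar\ell_b$.

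The first property gives the claims about the sum and the support of $\psi$.

Lemma D.1 gives the rollout bound. It also shows that, given the trajectory, with probability at least $1-\beta$ every endpoint $c$ of a final block satisfies $|\bar\ell_c-\ell_c|\le\eta$. On that event, the second property shows that the partial sums of $\psi$ satisfy (1). Lemma C.1 completes the proof. ∎

*Proof of Cor. 3.5.* For $x>0$,
$$\Pi_K(x)\le\mathbb E\,2^{K-\mathrm{Poisson}(x)}=2^Ke^{-x/2},$$
and the resulting bound also holds for $x\le0$. For an integer $0\le x\le L$, apply Thm. 3.4 with $j=L-x$. The probability of a failure on which the non-faults receive credit at least $x$ is at most
$$\big(e(1+L/K)\big)^K\,2^K\,e^{K+1-x/2}+\beta.$$
This is at most $2\beta$ when $x$ is at least the stated threshold. Credits are integers and sum to $L$, so the corollary follows. ∎

### C.2 The Linear Scan

*Proof of Prop. 3.6.* Put $\gamma=\beta/(3K)$ and $d_t=V_t-V_{t-1}$.

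*A failure usually contains a large fault.* Let $A_t$ be the event that no fault $u\le t$ has $d_u\ge3\gamma$. Then
$$\mathbb E[V_t\mathbf 1_{A_t}\mid\mathcal G_{t-1}]\le V_{t-1}\mathbf 1_{A_{t-1}}+3\gamma\,\mathbf 1\{t\in\mathcal F\}.$$
Summing gives $\Pr(S_T=1,\ A_T)\le\varepsilon+\beta$.

*Few steps are large.* We have
$$d_t^2=(1-V_t)^2-(1-V_{t-1})^2+2(1-V_{t-1})d_t$$
and $\mathbb E[d_t\mid\mathcal G_{t-1}]\le\mathbf 1\{t\in\mathcal F\}$. Thus $\mathbb E\sum_td_t^2\le2K+1$. The expected number of steps with $d_t>\gamma$ is therefore at most $(2K+1)/\gamma^2$.

*The test.* Put $b=\ln(1/\beta)/(2\gamma)$ and $M=\lceil2b/\gamma+8\gamma^{-2}\ln T\rceil$. For each step $t$, repeatedly run one rollout from $S_t$ and one from $S_{t-1}$. The differences $D_i\in[-1,1]$ of their outcomes are independent given the trajectory, with mean $d_t$. Discard the step as soon as $W_j=\sum_{i\le j}(D_i-2\gamma)\le-b$. List it if it survives $M$ pairs.

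If $d_t\ge3\gamma$, Hoeffding's lemma makes $e^{-2\gamma W_j}$ a supermartingale. By Ville's inequality the step is discarded with probability at most $\beta$. The miss probability is therefore at most $\varepsilon+2\beta$.

If $d_t\le\gamma$, Wald's identity bounds the expected number of pairs by $(b+2)/\gamma$. Hoeffding's inequality bounds the probability of survival by $e^{-\gamma^2M/8}\le1/T$.

So the expected list size is at most $1+(2K+1)/\gamma^2$, and the expected number of rollouts is at most
$$\frac{2T(b+2)}{\gamma}+\frac{2M(2K+1)}{\gamma^2}\le T\cdot\mathrm{poly}(K/\beta).$$
Stop with an empty list if either quantity would exceed $1/\beta$ times its bound. By Markov's inequality this adds at most $2\beta$ to the miss probability. ∎

### C.3 Proof of Theorem 4.1

We treat both parts together. For (a), set $L=\ln(1/\varepsilon)$, $t^*=0$ and $K'=K$. For (b), draw $t^*$ uniformly from $\{1,\dots,n\}$ and set $K'=K-1$.

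Let $B$ be a large integer, and let $q$ be the largest multiple of $1/B$ with $q^n\le e^{-L}-T/B$. We will let $B\to\infty$ with everything else fixed, so that $q\to e^{-L/n}$.

**The world model.** At each step $t<T$, the model appends a uniform symbol $x_t\in\{1,\dots,B\}$ to the state. The states thus form a tree. Each node $x$ carries an independent uniformly random permutation $\sigma_x$ of the symbols, drawn once as part of the instance.

The last step decodes $u_t=\sigma_{x_1\dots x_{t-1}}(x_t)$ for $t<T$ and runs an automaton on these values. Its modes are *safe*, *danger* and *braking*. It starts in danger in case (a), and it starts safe in case (b). The mode changes only by the following rules.

- In case (b), at step $t^*$, safe becomes danger if $u_{t^*}=1$.
- At steps $n<t\le2n$, danger becomes braking if $u_t>qB$.
- At the step after braking, the mode becomes danger if $u_t=1$, and safe otherwise.

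The outcome is failure exactly when the mode at time $T-1$ is danger. Since $2n+1\le T-1$, every braking attempt is resolved by then.

In case (a), failure requires either no braking or some $u_t=1$, so $V_0\le q^n+T/B\le\varepsilon$. In case (b), $V_0\le1/B\le\varepsilon$ for large $B$.

**The real world.** Draw independent uniform symbols $\tilde u_t$. Force $u_t=1$ at the steps following the first $K'$ braking times, and also at step $t^*$ in case (b). Elsewhere set $u_t=\tilde u_t$. Append the symbol that decodes to $u_t$, and use the model's last step.

Unforced steps follow the model. Each forced step raises the risk, so the faults are exactly the forced steps. There are at most $K$ of them.

The real trajectory fails if at most $K'$ of the steps $t\in(n,2n]$ have $\tilde u_t>qB$. A Bernoulli variable with mean $1-e^{-L/n}$ is stochastically dominated by a Poisson variable with mean $L/n$. Hence
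$$\liminf_{B\to\infty}\Pr(S_T=1)\ge\Pi_{K'}(L).\tag{4}$$

**What a query reveals.** Fix a debugger and average over the random instance. The real symbols $x_t$ are then uniform and independent of $(t^*,\tilde u)$, because each is encoded by a fresh permutation.

A query is a path of length $T-1$. Call the length $d$ of its common prefix with the real path its *depth*. Reveal the decoded values of edges off the real path only when a query uses them.

There are at most $NT$ such edges. Each value is uniform on the symbols not yet used at its node, and at most $N+1$ symbols are used there. Outside an event of probability $O(N^2T/B)$, we can therefore couple these values to independent uniform symbols, none of which equals $1$.

Up to that error, the experiment is the following. Each edge off the real path at a step in $(n,2n]$ is independently *open* with probability $q$. A query is *lucky* if all such edges on it are open. Its answer is failure exactly when it is lucky and the real mode at time $d$ is danger.

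**A reference run.** Run the debugger on the same real symbols, with the same open edges and internal randomness, and tell it that the trajectory failed. Answer a query with failure exactly when it is lucky and $d\ge t^*$. This run is independent of $\tilde u$.

Let $Q$ consist of the depths of its queries and the times $t-1$ for its listed steps $t$. Then $|Q|\le N+m$. Let $E$ be the event that some $d\in Q\cap(n,2n]$ has $\tilde u_d>qB$. Independence gives
$$\Pr(E)\le(N+m)(1-q).\tag{5}$$

On a failed real trajectory, the mode is safe before $t^*$ and is danger from $t^*$ onward, except at braking times. Every braking time $d$ lies in $(n,2n]$ and has $\tilde u_d>qB$. So if the trajectory fails and $E$ does not occur, the actual run agrees with the reference run, and its list contains no step that follows a braking time.

In case (a) these steps are the only faults. Combining (4) and (5) with $1-e^{-L/n}\le L/n$ proves (a).

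**Locating $t^*$.** For (b), we must also bound the probability that the reference run lists $t^*$. Call a query *informative* if it has depth $d<n$ and is the first lucky query of that depth. Let $I$ be the number of informative queries.

Condition on $t^*$, the real symbols, the debugger's randomness, and which earlier queries were lucky. These determine the next query. Suppose it has depth $d<n$ and no earlier query of that depth was lucky.

Queries of different depths use disjoint edges off the real path. The edges used at depth $d$ are therefore conditioned only on the decreasing event that certain paths are not fully open. By Harris's inequality, the next query is lucky with probability at most $q^n\le e^{-L}$. Thus $\mathbb EI\le Ne^{-L}$.

Now fix all the randomness of the reference run except $t^*$. The answer to a non-informative query is determined by this randomness and the earlier answers. The run is therefore a binary decision tree for $t^*$ that branches only at informative queries. At most $2^b$ of its leaves have $I\le b$, and each leaf lists at most $m$ steps. Hence
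$$\Pr(t^*\text{ is listed})\le\frac{m2^b}{n}+\frac{Ne^{-L}}{b+1}.$$
With $b=\lfloor\frac12\log_2n\rfloor$, this is at most $m/\sqrt n+2Ne^{-L}/\log_2n$. Subtracting it and (5) from (4) proves (b).

In both parts, a lower bound on the average over instances is a lower bound on the supremum. ∎

### C.4 Proof of Theorem 3.3

**Part (a).** Suppose $N=o(\ln T)$. For each fixed $L>0$, Thm. 4.1(b) gives $\liminf\mathcal R\ge\Pi_{K-1}(L)\ge e^{-L}$. Let $L\to0$.

In the middle regime, Thm. 4.1(a) gives the lower bound. For the upper bound, run Ladder with $L=\ln(1/\varepsilon)$ and fixed $J$ and $\beta$, and stop it if it would exceed $N$ rollouts. By Markov's inequality this happens with probability $o(1)$. Thm. 3.4 with $j=0$ gives
$$\limsup\mathcal R\le\Pi_K\big(L-2(K+1)L/J\big)+\beta.$$
Let $J\to\infty$ and $\beta\to0$.

If $N=\omega(T)$, Prop. 3.6 gives $\limsup\mathcal R\le\varepsilon$. Conversely, take a real world equal to a model with $V_0=\varepsilon$. It has no faults, so every failure is a miss and $\mathcal R\ge\varepsilon$.

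**Part (b).** By the central limit theorem, both $\Pi_K(x)$ and $\Pi_{K-1}(x)$ tend to $\Phi(-z)$ when $x=K+z\sqrt K+o(\sqrt K)$.

For the upper bound, run Ladder with
$$L=K+z\sqrt K-5\ln K,\qquad J=K^2,\qquad\beta=1/K.$$
For large $K$ we have $\varepsilon\le e^{-L}$ and $2(K+1)\eta=O(1)$. The expected cost is $O(K^4e^L\ln K\ln T)=o(N)$. Stopping at $N$ rollouts and applying Thm. 3.4 gives $\limsup\mathcal R\le\Phi(-z)$.

For the lower bound, use Thm. 4.1(b) with $L=K+z\sqrt K+\ln K$. The first subtracted term vanishes because $NK=o(T)$ and $mK\le m^{3/2}=o(T)$. The second vanishes because $m=o(\sqrt T)$. The third is $O(1/K)$.

**Part (c).** Use Thm. 4.1(b) with $L=\ln T$. Then $\Pi_{K-1}(L)\to1$ by Chebyshev's inequality, and all three subtracted terms vanish. ∎

## D Algorithm Details

Fix a failed trajectory. For $i\ge0$ define
$$\gamma_i=\frac{\eta}{8(i+1)^2},\qquad\kappa_i=2\sum_{j=0}^i\gamma_j<\frac\eta2,\qquad\alpha_i=\frac{\beta}{20\cdot2^i},\qquad n_i=\Big\lceil\frac{12e^L}{\gamma_i^2}\ln\frac{4J}{\alpha_i}\Big\rceil.$$

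An *$i$-estimate* of $\ell_t$ is $\max\{0,L+\ln\hat V\}$, where $\hat V$ is the failure frequency of $n_i$ fresh rollouts from $S_t$. Put $\mu=\max(V_t,e^{-L})$. Bernstein's inequality gives
$$\Pr\big(|\hat V-V_t|>\gamma_i\mu/2\big)\le2e^{-n_i\gamma_i^2\mu/12}\le\frac{\alpha_i}{2J}.$$
Outside this event, $\max(\hat V,e^{-L})$ lies in $(1\pm\gamma_i/2)\mu$, so the estimate has error at most $\gamma_i$.

The following procedure performs $2^i$ rounds of Algorithm 1 on a family of active blocks.

> **Algorithm 2: Refine$(i)$**
>
> If $i=0$, perform one round with $0$-estimates, and store each estimate before rounding. Otherwise:
>
> 1. Apply Refine$(i-1)$ twice in succession.
> 2. Compute an $i$-estimate at every endpoint of a surviving block that was created during this attempt.
> 3. Accept if each is within $\kappa_{i-1}+\gamma_i$ of the stored estimate. Otherwise restore the input blocks and repeat with fresh rollouts.

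Ladder calls Refine$(i^*)$, where $i^*\ge0$ is the least integer with $2^{i^*}\ge\lceil\log_2T\rceil$. All final blocks are then single steps.

**Lemma D.1.** With probability at least $1-\beta$, every endpoint $c$ of a final block satisfies $|\bar\ell_c-\ell_c|\le\eta$. The expected number of rollouts is $O(J\eta^{-2}e^L\ln(2J/\beta)\ln T)$.

*Proof.* Call an output of Refine$(i)$ *good* if all its newly created surviving endpoints have stored estimates with error at most $\kappa_i$. We show by induction that, for every input, the output is good with probability at least $1-2\alpha_i$. For $i=0$ this is a union bound over at most $J$ estimates.

For $i\ge1$, an attempt checks at most $2J$ endpoints. All the checking estimates have error at most $\gamma_i$, except with probability $\alpha_i$. If they do, and both recursive outputs are good, the attempt is accepted. Its acceptance probability is therefore at least
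$$1-4\alpha_{i-1}-\alpha_i=1-9\alpha_i\ge\tfrac12.$$

If the checking estimates are accurate and the attempt is accepted, the stored errors are at most $\kappa_{i-1}+2\gamma_i=\kappa_i$. So an attempt is accepted without being good with probability at most $\alpha_i$. Attempts are independent and identically distributed given the input, which completes the induction.

Rounding adds at most $\eta/2$ to each error, and $2\alpha_{i^*}\le\beta$. This proves the first claim.

Let $C_i$ be the largest expected cost of Refine$(i)$ over its inputs. Then $C_0\le Jn_0$, and Wald's identity gives
$$C_i\le\frac{2C_{i-1}+2Jn_i}{1-9\alpha_i}.$$
Since $\sum_{i\ge1}9\alpha_i<1/2$, the product of the factors $(1-9\alpha_i)^{-1}$ is at most $2$. Therefore
$$C_{i^*}\le2^{i^*}\cdot4J\sum_{i\ge0}2^{-i}n_i=O\big(J\eta^{-2}e^L\ln(2J/\beta)\ln T\big).\qquad∎$$

## E Frequently Asked Questions

**Q1. Does the lower bound contradict the guarantee for Recursive-$\phi$?** No. That guarantee is conditional on properties of the $\phi$-values, and its $K$ counts the nonzero ones. Example 1 shows that a single fault can produce arbitrarily many.

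**Q2. Does the factor $e^K$ come from interactions among faults?** It comes from luck. In a deterministic model every $V_t$ is $0$ or $1$. If $V_0=0$ and the real trajectory fails, bisection finds a step with $V_{t-1}=0$ and $V_t=1$ in $\lceil\log_2T\rceil$ rollouts. Such a step is almost surely a fault, however many faults there are and however they interact.

**Q3. Could one-step likelihoods or prediction errors reveal the hidden faults?** Not in the worst case. In App. C.3 every real transition before the last has model probability exactly $1/B$, whether or not it is a fault, and the model predicts the last transition correctly.
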